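# Forbidden Minors for Traveling Salesman Walks with Fixed Ends and for $T$-Tours

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *traveling salesman walk* is a walk between two given vertices $s$ and $t$ of a connected graph that visits every vertex. Lam and Newman proved that the nonnegativity and cut inequalities describe the convex hull of these walks for all choices of $s$ and $t$ exactly when the graph has no $C_6$ minor. We determine when this description is correct for a single choice of $s$ and $t$. There are six forbidden labeled minors (up to the position of $s$ when $s=t$), two of which are new.

We obtain this from a theorem on *$T$-tours*, the connected spanning multigraphs whose set of odd-degree vertices is a prescribed set $T$. For every connected graph $G$ and every vertex set $T$ of even size, the cut relaxation is exact if and only if $(G,T)$ has none of thirteen explicit minors. The same list governs the stronger relaxation with partition inequalities, whose integrality ratio on $(G,T)$ is either $1$ or at least $10/9$.

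## 1 Introduction

A basic question about a linear relaxation of the traveling salesman problem (TSP) is on which graphs it is exact. For closed walks and the cut relaxation, Fonlupt and Naddef [FN92] answered it with three forbidden minors. Other proofs are due to Lam [Lam05] and to Conforti, Fiorini and Pashkovich [CFP15], who also determined when this relaxation is integral. Lam and Newman [LN08] considered walks from $s$ to $t$, and showed that the relaxation is exact for all $s$ and $t$ if and only if the graph is $C_6$ minor free.

An instance of the walk problem, however, comes with one pair $s,t$. If the graph has a cycle of length at least six, the theorem of [LN08] says that some pair is bad, but not whether the given one is. For a given pair, [LN08, Lemma 5.2] offers a sufficient condition, which turns out not to be necessary. In this paper we give an exact condition. We work with the $T$-tours of Sebő and Vygen [SV14], which include both closed walks and $s$-$t$ walks.

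### 1.1 Notation and definitions

Graphs are finite and loopless, and may have parallel edges. A *graft* $(G,T)$ is a connected graph $G=(V,E)$ with a set $T\subseteq V$ of *terminals* of even size. A *$T$-join*, or *join*, is a set of edges whose set of odd-degree vertices is $T$. A *$T$-tour*, or *tour*, is a vector $y\in\mathbb Z_{\ge0}^E$ whose support is connected and spanning and whose edges of odd value form a $T$-join. Let $X(G,T)$ be the set of $T$-tours. For $T=\{s\}\triangle\{t\}$ these are the $s$-$t$ traveling salesman walks.

We write $\chi_e$ for the unit vector of an edge $e$, and $x(F)=\sum_{e\in F}x_e$. A *cut* is the set $\delta(S)$ of edges leaving a set $S$ with $\emptyset\ne S\subsetneq V$. It is *odd* or *even* according to the parity of $|S\cap T|$, which is also the parity of its intersection with any $T$-join. The *cut relaxation* is

$$P(G,T)=\left\{x\in\mathbb R^E_{\ge0}:\begin{array}{ll}x(B)\ge1&\text{for every odd cut }B\\ x(B)\ge2&\text{for every even cut }B\end{array}\right\}.$$

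For a partition $\mathcal W$ of $V$, let $\delta(\mathcal W)$ be the set of edges between different parts. The standard relaxation for $T$-tours [SV14, CFG15, Tra20] is

$$P^+(G,T)=\{x\in P(G,T):x(\delta(\mathcal W))\ge|\mathcal W|-1\text{ for every partition }\mathcal W\}.$$

We have $\operatorname{conv}X(G,T)\subseteq P^+(G,T)\subseteq P(G,T)$, and all three sets are closed under adding nonnegative vectors. If $|T|\le2$, then summing the cut inequalities of the parts of $\mathcal W$ shows that $P^+(G,T)=P(G,T)$. The *integrality ratio* $\rho(G,T)$ is the least $\rho\ge1$ such that

$$\min\{cy:y\in X(G,T)\}\le\rho\cdot\min\{cx:x\in P^+(G,T)\}\quad\text{for all }c\ge0 .$$

**Example 1.1** *Take the wheel with hub $w$ and rim $u,v,v',u'$, and subdivide the spokes $wu$ and $wv$ by $s$ and $t$. Give cost 1 to $uu',vv',sw,tw$ and cost 2 to the other edges. The vector with value 1 on $uu',vv'$ and $1/2$ elsewhere lies in $P(G,\{s,t\})$ and costs 9, while every $s$-$t$ traveling salesman walk costs at least 10 (Lemma 4.1). None of the forbidden minors of [FN92] or [LN08] explains this gap (Corollary 6.1).*

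### 1.2 Our results

Our main result, Theorem 2.5, characterizes by thirteen forbidden minors the grafts with $P(G,T)=\operatorname{conv}X(G,T)$. It also shows that $P^+(G,T)$ is exact for the same grafts, and that $\rho(G,T)$ never lies strictly between $1$ and $10/9$. The case $|T|\le2$ settles the walk problem for each fixed pair $s,t$ and implies the theorem of Lam and Newman.

Later work on these relaxations has mainly bounded the worst integrality ratio over all graphs; see [CFG15, Tra20] for $T$-tours and the recent preprint [Gap26] for paths. We know of no earlier characterization of exactness for a fixed pair $s\ne t$, or for $|T|\ge4$.

In Section 3 we prove a structural theorem on grafts without short joins. In Section 4 we use it to reduce a minimal counterexample to one with two terminals of degree two. In Section 5 we finish the proof by applying the theorem of Fonlupt and Naddef to an auxiliary graph. Section 6 contains consequences, including linear-time recognition. The proof uses neither the theorem of Lam and Newman nor any computer enumeration.

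## 2 Tour-Perfection

We begin with the known results. The *prism* consists of two disjoint triangles joined by a perfect matching. The *pyramid* is $K_4$ with the three edges at one vertex subdivided once each. The graph $\Theta$ consists of two vertices joined by three internally disjoint paths of length three.

**Theorem 2.1** ([FN92]; see also [CFP15, Theorem 6]) *For a connected graph $G$, we have $P(G,\emptyset)=\operatorname{conv}X(G,\emptyset)$ if and only if $G$ has no prism, pyramid or $\Theta$ minor.*

Such graphs are called *TSP-perfect*. A graph is *$s$-$t$ walk-perfect* if the same equality holds for $T=\{s\}\triangle\{t\}$.

**Theorem 2.2** [LN08] *A connected graph is $s$-$t$ walk-perfect for all $s$ and $t$ if and only if it has no $C_6$ minor.*

**Definition 2.3** *A graft $(G,T)$ is* tour-perfect *if $P(G,T)=\operatorname{conv}X(G,T)$.*

A *minor* of a graft is obtained by successively deleting edges that are not bridges and contracting edges. The vertex formed by a contraction is a terminal if exactly one of the two merged vertices was. Any loops that arise are deleted. A connected subgraph containing $T$ is thus a minor. A graft is *minimally imperfect* if it is not tour-perfect but each proper minor is.

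We also need a special case of Whitney's twisting operation. Let $z$ be a vertex of degree two with edges $g=zp$ and $h=zp'$, where $p\ne p'$. *Twisting at $z$* exchanges the positions of $g$ and $h$ and, if $z\in T$, replaces $T$ by $T\triangle\{p,p'\}$. This preserves the cycles and the joins as sets of edges. These two families determine $X$, $P$ and $P^+$, as well as the cycles and joins of every minor. Hence twisting preserves $X$, $P$, $P^+$ and minimal imperfection.

A *thread* is a path whose interior vertices have degree two and whose two ends have degree at least three. By twisting we can permute the edges of a thread arbitrarily.

Finally, we define two graphs. In the prism or the pyramid, let $r,u,v$ be a triangle and let $w$ be the third neighbor of $r$. Replace $r$ by two vertices $s,t$ and four edges $su,sw,tv,tw$. Call the result $N_1$ for the prism and $N_2$ for the pyramid. The graph of Example 1.1 is $N_1$.

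**Definition 2.4** *The* obstructions *are the following thirteen grafts.*

1. *The prism, the pyramid and $\Theta$, with $T=\emptyset$.*
2. *The three* hexagons*: the grafts on $C_6$ that have a join with three edges. They have 2, 4 and 6 terminals.*
3. *The* odd $K_{2,3}$*: the graph $K_{2,3}$, where $T$ consists of the three vertices of degree two and one other vertex.*
4. *The graphs $N_1$ and $N_2$, each with $T=\{s,t\}$, $\{s,t,u,w\}$ or $\{s,t,u,v\}$.*

Up to isomorphism the list is closed under twisting, and the grafts in item 4 arise from $(N_1,\{s,t\})$ and $(N_2,\{s,t\})$ by twisting at $s$ and $t$. The odd $K_{2,3}$ is familiar as the obstruction to packing $T$-joins [Sey77]. We can now state the main theorem.

**Theorem 2.5** *For every graft $(G,T)$ the following are equivalent.*

*(i) $(G,T)$ is tour-perfect.*

*(ii) $P^+(G,T)=\operatorname{conv}X(G,T)$.*

*(iii) $\rho(G,T)<10/9$.*

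*(iv) No minor of $(G,T)$ is an obstruction.*

## 3 Grafts without Short Joins

A graph is *2-connected* if it is connected, has at least three vertices and has no cut vertex. We use the following fact of Tutte [Tut66]: if $G$ is 2-connected with at least four vertices and $e$ is an edge, then $G\setminus e$ or $G/e$ is 2-connected.

**Theorem 3.1** *If $G$ is 2-connected and every $T$-join has at least three edges, then $(G,T)$ has a hexagon or the odd $K_{2,3}$ as a minor.*

**Proof.** We may assume that no proper minor satisfies the hypotheses. A spanning tree contains a join, so $|V|\ge4$. Deleting an edge creates no new join, so no graph $G\setminus e$ is 2-connected. In particular, $G$ is simple.

For every edge $e$, the graph $G/e$ is therefore 2-connected, and by minimality it has a join $J$ with at most two edges. One of $J$ and $J\cup\{e\}$ is a join of $G$, and it must be the latter. Thus the family $\mathcal J$ of joins with three edges covers $E$. As $|E|\ge4$, we have $|\mathcal J|\ge2$.

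Let $J,J'\in\mathcal J$ be distinct. Then $J\triangle J'$ is an edge-disjoint union of cycles. Each has half of its edges in $J$, because both joins are minimum. Since $G$ is simple, $J\triangle J'$ is a single cycle of length four or six. A cycle of length six contains $J$, and hence all terminals, so it gives a hexagon. We may therefore assume that any two members of $\mathcal J$ share exactly one edge and differ in a 4-cycle.

Suppose that an edge $g$ lies in every member of $\mathcal J$, and fix $J_0\in\mathcal J$. Then $E\setminus\{g\}$ is the union of the 4-cycles $J_0\triangle J$, which all contain the two edges of $J_0\setminus\{g\}$. This union is 2-connected. It is spanning because $G$ has minimum degree at least two. So $G\setminus g$ is 2-connected, a contradiction.

Hence $\mathcal J$ has three members of the form
$$J_1=\{a,b,c'\},\qquad J_2=\{a,b',c\},\qquad J_3=\{a',b,c\},$$
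with six distinct edges. The 4-cycles $J_1\triangle J_2$ and $J_1\triangle J_3$ share exactly $c$ and $c'$. If these two edges are disjoint, then the six edges form a $K_4$ containing $T$. This gives a join with at most two edges, which is impossible. So the six edges form a $K_{2,3}$ containing $T$, whose three paths are $\{a,a'\}$, $\{b,b'\}$ and $\{c,c'\}$. The join $J_1$ has one edge on each path, so this is the odd $K_{2,3}$. $\square$

## 4 Characterization of Tour-Perfect Grafts

We first show that the obstructions must be excluded.

**Lemma 4.1** *If $(G,T)$ has an obstruction as a minor, then $\rho(G,T)\ge10/9$. In particular, $(G,T)$ is not tour-perfect.*

**Proof.** For each obstruction we give $x\in P^+$ and $c\ge0$ such that $0<cx\le9$ and every tour costs at least $\frac{10}9cx$.

*Hexagons.* Let $x$ and $c$ be all-ones vectors. Then $x\in P^+$ and $cx=6$. A tour is odd on three edges, and has value at least two on at least two of the others. So it costs at least 7.

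*The odd $K_{2,3}$.* Let $c$ be all ones. Let $x$ be 1 on one of the three paths and $1/2$ on the other two, so that $cx=4$. As an average of two spanning trees, $x$ satisfies the partition and odd cut inequalities. A cut separating the two vertices of degree three has value at least $1+\frac12+\frac12$. Any other even cut contains two whole paths and also has value at least 2. In a tour, the three middle vertices have odd degree, and one of them uses both of its edges. So a tour costs at least 5.

*Prism, pyramid and $\Theta$.* Put $x_e=1/2$ and $c_e=2$ on the edges of triangles, and $x_e=c_e=1$ on the others. Then $cx=9$. The edges outside triangles form three paths, the *legs*. A cut with no leg edge splits two triangles, and a cut with exactly one leg edge splits at least one. Hence $x\in P=P^+$.

The $i$th leg has exactly two vertices $p_i,q_i$ that lie on no other leg. For every tour $y$,
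$$cy=\tfrac12\sum_{i=1}^3\big(y(\delta(p_i))+y(\delta(q_i))+y(\delta(\{p_i,q_i\}))\big)\ge9 .$$
The set of all leg edges is a cut, so $cy$ is even. Thus $cy\ge10$.

*$N_1$ and $N_2$.* By twisting, assume $T=\{s,t\}$. Take $x$ and $c$ from the prism or pyramid, with $su,tv$ in place of $ru,rv$. Give each of $sw,tw$ value $1/2$ and cost 1. Then $cx=9$. Even cuts correspond to cuts of the prism or pyramid of the same value. An odd cut meets both paths $s,w,t$ and $s,u,v,t$, so it has value at least 1. Identifying $s$ and $t$ turns a tour into a tour of the prism or pyramid of the same cost, which is at least 10.

Now extend $x$ and $c$ from the minor to $G$. Put $x_e=0$, $c_e=10$ on deleted edges, and $x_e=2$, $c_e=0$ on contracted edges. Undoing a deletion clearly keeps $x$ in $P^+$. So does undoing the contraction of $e$: cuts containing $e$ have value at least 2, and the inequality of a partition separating the ends of $e$ follows from that of the partition in which these two parts are merged. The value $cx$ is unchanged. A tour of $G$ either uses a deleted edge and costs at least 10, or yields a tour of the minor of the same cost. $\square$

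For the converse we show that every minimally imperfect graft is an obstruction. A *counterexample* is a minimally imperfect graft $(G,T)$ that is not an obstruction, together with an extreme point $x$ of $P(G,T)$ outside $\operatorname{conv}X(G,T)$. Such a point exists in every graft that is not tour-perfect.

**For the rest of this section we fix a counterexample.** By Lemma 4.1, none of its minors is an obstruction. Twisting gives another counterexample with the same $x$. A cut is *tight* if $x$ satisfies its inequality with equality.

**Lemma 4.2** *All coordinates of $x$ are positive, $G$ is simple and 2-connected, and $T\ne\emptyset$.*

**Proof.** If $x_e=0$, then $e$ is not a bridge, and $x$ is a convex combination of tours of $(G\setminus e,T)$. If $e$ and $f$ are parallel, then $x\pm\varepsilon(\chi_e-\chi_f)\in P(G,T)$ for small $\varepsilon>0$. Both are impossible.

Grafts on $K_1$ and $K_2$ are tour-perfect, so $|V|\ge3$. Suppose that $G$ is the union of two smaller graphs sharing one vertex. Contracting either one gives a proper minor on the other, so both restrictions of $x$ are convex combinations of tours. Any two such tours together form a $T$-tour, and so $x\in\operatorname{conv}X(G,T)$, a contradiction. Finally, $T\ne\emptyset$ by Theorem 2.1. $\square$

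The next proof glues convex combinations along a tight cut, a technique used for the TSP in [CNP85].

**Lemma 4.3** *Every tight odd cut has the form $\delta(z)$ with $z\in T$.*

**Proof.** Let $\delta(S)$ be tight and odd, with at least two vertices on each side. Each side induces a connected graph, since otherwise the cut would contain two disjoint cuts and have value at least 2. Contracting either side gives a proper minor, in which the restriction of $x$ is a convex combination of tours.

Since $x(\delta(S))=1$, each of these tours uses exactly one edge of $\delta(S)$, and uses it once. In both combinations the tours using $e\in\delta(S)$ have total weight $x_e$. We can therefore pair the tours of the two combinations, splitting weights as needed, so that paired tours use the same edge. The contracted vertex is a leaf in each tour, so each pair glues to a $T$-tour of $G$. Thus $x\in\operatorname{conv}X(G,T)$, a contradiction. $\square$

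Define the linear space
$$D=\{d\in\mathbb R^E:d(B)=0\text{ for every tight even cut }B\}.$$

**Lemma 4.4** *We have $\dim D\le1$. If $D\ne\{0\}$, then there is a tight odd cut.*

**Proof.** Since $x$ is a positive extreme point, only the zero vector vanishes on all tight cuts. So $D=\{0\}$ if no odd cut is tight. Otherwise fix a tight odd cut $\delta(z)$. If $\delta(z')$ is another one, then the even cut $\delta(\{z,z'\})$ has value at least 2. Hence $z$ and $z'$ are nonadjacent and this cut is tight. It follows that $d(\delta(z'))=-d(\delta(z))$ for all $d\in D$. Therefore $d\mapsto d(\delta(z))$ is injective on $D$. $\square$

**Lemma 4.5** *There is exactly one join with at most two edges. It has two edges $e,f$, and $D$ is spanned by $\chi_e-\chi_f$.*

**Proof.** By Theorem 3.1 and Lemma 4.2, some join has one or two edges.

Suppose that $\{e\}$ is a join. Then the even cuts are the cuts avoiding $e$, that is, the cuts of $G/e$. So $\chi_e\in D$, and by Lemma 4.4 it spans $D$. Consequently the restriction of $x$ to $E\setminus\{e\}$ is an extreme point of $P(G/e,\emptyset)$. By minimality it is integral, so $x_g\ge1$ for all $g\ne e$. Every cut has at least two edges and $x_e>0$, so no odd cut is tight. This contradicts Lemma 4.4.

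If $\{e,f\}$ is a join, then every even cut contains both or neither of $e$ and $f$. So $\chi_e-\chi_f$ lies in $D$ and spans it. In particular, $D$ determines $\{e,f\}$. $\square$

From now on $e$ and $f$ denote these two edges. There is a tight odd cut, and each such cut contains exactly one of them. The next lemma plays the role of the 2-cutset lemma in [CFP15].

**Lemma 4.6** *Let $H$ be a 2-connected induced subgraph of $G$, and let $p,q$ be distinct vertices of $H$. Suppose that each other vertex of $H$ is a nonterminal with all its neighbors in $H$. Then $T\subseteq V(H)$.*

**Proof.** Suppose not. Obtain $R$ from $G$ by removing $E(H)$ and $V(H)\setminus\{p,q\}$. Let $H'$ and $R'$ be $H$ and $R$ with a new edge $pq$ added.

The graph $R'$ is 2-connected. By [LEC67], its vertices have an order $p=v_1,\dots,v_k=q$ in which each vertex other than $p,q$ has an earlier and a later neighbor. For $1\le i<k$, both $\{v_1,\dots,v_i\}$ and $\{v_{i+1},\dots,v_k\}$ induce connected subgraphs of $R$. Some terminal differs from $p$ and $q$, so the first set contains an even number of terminals for some $i$ and an odd number for another. Contracting the two sets shows that
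$$(H',\emptyset),\qquad(H,\emptyset),\qquad(H,\{p,q\})$$
are proper minors of $(G,T)$. So are $(R',T)$ and the graft $G/H$ obtained by contracting $H$. All five are tour-perfect.

Write $x=(x_H,x_R)$. Let $\lambda>0$ be the least value under $x_H$ of a cut of $H$ separating $p$ from $q$. Every other cut of $H$ is an even cut of $G$.

**Case 1.** $\lambda\ge2$.

Then $x_H\in P(H,\emptyset)\subseteq P(H,\{p,q\})$. Hence $(x_H,y)\in P(G,T)$ for every $y$ in the cut relaxation of $G/H$. So $x_R$ is an extreme point of that relaxation, and is a tour of $G/H$. The set of odd-degree vertices of $x_R$ in $R$ is $T\triangle U$, where $U=\emptyset$ or $U=\{p,q\}$. Now $x_H$ is a convex combination of $U$-tours of $H$, and each of them forms a $T$-tour together with $x_R$. This contradicts the choice of $x$.

**Case 2.** $\lambda<2$.

We list the value of the new edge last. By the definition of $\lambda$,
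$$(x_H,2-\lambda)\in P(H',\emptyset)\quad\text{and}\quad(x_R,\lambda)\in P(R',T).\tag{1}$$
Conversely, for any $\mu$,
$$(y_H,2-\mu)\in P(H',\emptyset),\ \ (y_R,\mu)\in P(R',T)\quad\Longrightarrow\quad(y_H,y_R)\in P(G,T).\tag{2}$$
Indeed, a cut separating $p$ from $q$ gets at least $\mu$ from $H$, and at least its required value minus $\mu$ from $R$. Any other cut is $\delta(S)$ with $p,q\notin S$. It gets at least 2 from $H$ if $S$ meets $H$, and otherwise it is a cut of $R'$ of the same parity.

We claim that one of the two points in (1) is extreme. Otherwise they can be moved in both senses along nonzero directions $(d_H,\alpha)$ and $(d_R,\beta)$. If $\alpha=0$, then (2) gives $x\pm\varepsilon(d_H,0)\in P(G,T)$, which is impossible. Likewise $\beta\ne0$. Scale so that $\alpha=-1$ and $\beta=1$. Then (2) gives $x\pm\varepsilon(d_H,d_R)\in P(G,T)$, so $d_H=0$. But now $(x_H,2-\lambda-\varepsilon)\in P(H',\emptyset)$, contrary to the definition of $\lambda$. This proves the claim.

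An extreme point in (1) is a tour, so $\lambda$ is an integer, and $\lambda=1$. By (2), $(y_H,x_R)\in P(G,T)$ for every $y_H\in P(H,\{p,q\})$. Hence $x_H$ is an extreme point of $P(H,\{p,q\})$, and is integral. As $x_H$ is positive and $H$ is 2-connected, we get $\lambda\ge2$, a contradiction. $\square$

**Lemma 4.7** *The edges $e$ and $f$ lie on distinct threads $A_e$ and $A_f$, each with at least two edges. Removing the interior vertices of either thread leaves a 2-connected graph. If a tight odd cut contains $e$, then $A_e$ has exactly two edges and the cut equals $E(A_e)$. The same holds for $f$.*

**Proof.** First, $G$ is not a cycle. A triangle with $T\ne\emptyset$ has a join with one edge. In a longer cycle, twisting can make the two edges of a tight odd cut disjoint, contrary to Lemma 4.3.

By Lemma 4.5, $(G\setminus e,T)$ has no join with at most two edges. By Theorem 3.1, $G\setminus e$ is not 2-connected. Since $G$ is 2-connected, the blocks of $G\setminus e$ form a chain $H_1,\dots,H_k$ with $k\ge2$. Here $H_i$ and $H_{i+1}$ share a vertex $z_i$, and $e=z_0z_k$ with $z_0\in V(H_1)\setminus\{z_1\}$ and $z_k\in V(H_k)\setminus\{z_{k-1}\}$.

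Let $H_j$ be the block containing $f$, and let $i\ne j$. Every terminal is an end of $e$ or $f$, so $T\cap V(H_i)\subseteq\{z_{i-1},z_i\}$. If $H_i$ were 2-connected, then Lemma 4.6 would give $T\subseteq V(H_i)$. The minor $(H_i,T)$ would have no join with at most two edges, and Theorem 3.1 would give an obstruction. So $H_i$ is a single edge for every $i\ne j$.

As $G$ is not a cycle, $H_j$ is 2-connected. The edges outside $H_j$ form the required thread $A_e$, which avoids $f$. The thread $A_f$ is obtained in the same way.

Let $\delta(z)$ be a tight odd cut containing $e$. Suppose that $z$ is an end of $A_e$. The cut has at least two edges outside $A_e$, and $z$ is their only common vertex. Permute the edges of $A_e$ so that $e$ is not incident with $z$. The edges of the cut then have no common vertex, contrary to Lemma 4.3. So $z$ is interior to $A_e$, and the cut consists of two edges of $A_e$. If $A_e$ had a third edge, twisting could make these two disjoint, again contrary to Lemma 4.3. $\square$

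**Lemma 4.8** *The threads $A_e$ and $A_f$ have a common end.*

**Proof.** Suppose that the ends $p,p'$ of $A_e$ and $q,q'$ of $A_f$ are all distinct. Twist so that $f=qz$, with $z$ interior to $A_f$. Delete $e$ and contract the rest of $A_e$. This gives a 2-connected minor with terminals $p,p',q,z$. By Theorem 3.1 it has a join with at most two edges, which must be a perfect matching of these four vertices. Both neighbors of $z$ lie on $A_f$, so $z$ is matched to $q$. Hence $G$ has an edge $g=pp'$. By symmetry, $G$ has an edge $h=qq'$.

We may assume that some tight odd cut contains $e$. By Lemma 4.7, this cut is $E(A_e)=\{e,e'\}$. Put
$$a=\chi_e-\chi_{e'}+\chi_g .$$
Every cut meets the triangle $\{e,e',g\}$ in zero or two edges. So a tight even cut $B$ is of one of three types:

- $e,f\notin B$. Then $a(B)=0$.
- $e,f\in B$ and $e'\notin B$. Then $a(B)=2$.
- $e,f,e'\in B$. Then $a(B)=0$, and $B\setminus\{e,e'\}$ is a tight odd cut containing $f$.

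If no tight odd cut contains $f$, then the third type does not occur, and $a-2\chi_f\in D$.

Otherwise $E(A_f)=\{f,f'\}$ is the only tight odd cut containing $f$. Put $b=\chi_f-\chi_{f'}+\chi_h$, to which the same analysis applies. A tight even cut containing $e$, $f$ and one of $e',f'$ must equal $\{e,e',f,f'\}$. Hence $a(B)=b(B)$ for every tight even cut $B$, and $a-b\in D$.

In both cases $D$ contains a vector that is nonzero on $g$. This contradicts Lemma 4.5. $\square$

Let $w$ be a common end of the two threads, and twist so that $e=sw$ and $f=tw$. The counterexample then has the following form:

$$T=\{s,t\},\quad \delta(s)=\{su,sw\},\quad\delta(t)=\{tv,tw\},\quad s,t,u,v,w\text{ distinct}.\tag{3}$$

The five vertices are distinct because $G$ is simple and $\{e,f\}$ is the only join with at most two edges.

## 5 Connection with TSP-Perfection

For a graft of the form (3), let $G^*$ be obtained from $G$ by replacing $s$ and $t$ with one vertex $r$ adjacent to $u$, $v$ and $w$. The graph $G^*$ need not be a minor of $G$, so minimality does not apply to it. Instead we trace the forbidden minors of Theorem 2.1 back from $G^*$ to $G$.

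Call a subdivision of the prism, the pyramid or $\Theta$ a *frame*. These three graphs have maximum degree three, so a connected graph that is not TSP-perfect contains a frame as a subgraph.

A frame consists of two disjoint *caps* joined by three paths, its *legs*. A cap is either a single vertex, called an *apex*, or a cycle divided into three *sides* by three *corners*, at each of which one leg ends. If $m$ of the caps are apexes, then every leg has length at least $1+m$. We use two observations.

**(A)** If $L$ is a leg with ends $y,y'$, then the frame has a cycle that meets $L$ exactly in $y,y'$ and whose two $y$-$y'$ arcs have length at least three. Each arc consists of another leg and $2-m$ sides.

**(B)** Suppose that $G$ has a cycle $C$ with vertices $y,y'$ whose two $y$-$y'$ arcs have length at least three. Suppose also that there are disjoint, possibly trivial, paths from $s$ to $y$ and from $t$ to $y'$ that meet $C$ only in $y$ and $y'$. Then $(G,\{s,t\})$ has a hexagon minor, obtained by contracting the paths and shortening the arcs.

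**Lemma 5.1** *Let $(G,T)$ have the form (3). If $G^*$ is not TSP-perfect, then $(G,T)$ has an obstruction as a minor.*

**Proof.** Contracting $sw$ and $tw$ gives the minor $(G^*/rw,\emptyset)$. We may therefore assume that $G^*/rw$ contains no frame. Let $\Sigma$ be a frame in $G^*$. It contains both $r$ and $w$, since otherwise it would survive the contraction of $rw$. We distinguish cases by the position of $r$, and use the symmetry that exchanges $s,u$ with $t,v$.

**Case 1.** *$r$ is an interior vertex of a leg $L$.*

The two neighbors of $r$ on $L$ are among $u,v,w$. In $G$, we can join one of them to $s$ and the other to $t$. So $L$ yields disjoint paths from $s$ and $t$ to the ends of $L$. By (A) and (B), there is a hexagon minor.

**Case 2.** *$r$ is an end of a leg $L$ whose edge at $r$ is not $rw$.*

This includes the case that $r$ is an apex. By symmetry, $L$ starts with $rv$. The cycle given by (A) uses $ru$ and $rw$, so it becomes a cycle through $s$ in $G$. The leg $L$ becomes a path from $t$ to its other end. Again (B) applies.

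**Case 3.** *$r$ is a corner and its leg starts with $rw$.*

The two sides at $r$ start with $ru$ and $rv$. We can reduce $\Sigma$ to the prism or the pyramid by contracting edges not incident with $r$. The same contractions in $G$ give $(N_1,\{s,t\})$ or $(N_2,\{s,t\})$ as a minor.

**Case 4.** *$r$ is an interior vertex of a side.*

Let $a_1,a_2$ be the ends of this side, and let $a_3$ be the third corner of its cap. If $w$ were on this side, we could replace the part between $r$ and $w$ by the edge $rw$ and contract that edge. This would give a frame in $G^*/rw$.

So the side avoids $w$ and uses $ru$ and $rv$. With suitable numbering, it yields disjoint paths $Q_1$ from $s$ to $a_1$ and $Q_2$ from $t$ to $a_2$ in $G$, each of length at least one. Let $L_i$ be the leg at $a_i$, and let $b_i$ be its other end.

**Case 4.1.** *$w$ lies on the same cap as $r$.*

By symmetry, $w$ lies on the side $a_1a_3$, and $w\ne a_1$. For $i=1,3$, let $L_i'$ be $L_i$ followed by the side $b_ib_2$, or just $L_i$ if the other cap is an apex. This is a path from $a_i$ to $b_2$ of length at least two.

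Consider two paths from $s$ to $b_2$. The first is $Q_1\cup L_1'$. The second takes $sw$, follows the side from $w$ to $a_3$, and then takes $L_3'$. They are internally disjoint and have length at least three. The path $Q_2\cup L_2$ from $t$ meets them only in $b_2$. So (B) applies.

**Case 4.2.** *$w$ does not lie on that cap.*

The neighbor of $a_1$ on $L_1$ differs from the neighbor of $a_2$ on $L_2$. By symmetry, $w$ is not the latter. Take a path from $w$ to $a_2$ within the union of the legs and the other cap. It avoids $a_1$ and $a_3$ and has length at least two. With $sw$ it gives a path from $s$ to $a_2$ of length at least three.

A second such path, internally disjoint from the first, consists of $Q_1$ and the sides $a_1a_3$ and $a_3a_2$. The path $Q_2$ meets these two only in $a_2$. So (B) applies. $\square$

**Lemma 5.2** *In a counterexample of the form (3), the graph $G^*$ is not TSP-perfect.*

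**Proof.** Define $x^*$ on $G^*$ by
$$x^*_{ru}=x_{su},\qquad x^*_{rv}=x_{tv},\qquad x^*_{rw}=x_{sw}+x_{tw},$$
and let it agree with $x$ elsewhere. The cuts of $G^*$ correspond to the even cuts of $G$, with the same values. So $x^*\in P(G^*,\emptyset)$.

Let $d^*$ vanish on all cuts that are tight for $x^*$. Transfer it to $G$, putting $d^*_{rw}$ on $sw$ and $0$ on $tw$. The result lies in $D$, so by Lemma 4.5 it is a multiple of $\chi_{sw}-\chi_{tw}$, and hence zero. Thus $x^*$ is an extreme point.

By Lemmas 4.3–4.5, $\delta(s)$ or $\delta(t)$ is tight. As $x$ is positive, $x^*_{ru}$ or $x^*_{rv}$ lies strictly between 0 and 1. So $x^*$ is not a tour. $\square$

**Proof of Theorem 2.5.** The inclusions $\operatorname{conv}X\subseteq P^+\subseteq P$ show that (i) implies (ii). If (ii) holds, then $\rho(G,T)=1$, which gives (iii). By Lemma 4.1, (iii) implies (iv).

Suppose that (iv) holds and (i) fails. Then some minor of $(G,T)$ is minimally imperfect and is not an obstruction, so a counterexample exists. By Section 4, there is one of the form (3). By Lemmas 5.2 and 5.1, it has an obstruction as a minor, which no counterexample has. $\square$

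## 6 Walk-Perfection and Other Consequences

We first show that neither the list nor the constant in Theorem 2.5 can be improved.

**Corollary 6.1** *The minimally imperfect grafts are exactly the thirteen obstructions. Moreover, $\rho(\Theta,\emptyset)=10/9$.*

**Proof.** For the first statement, it remains to show that no obstruction is a proper minor of another. The hexagons and the odd $K_{2,3}$ have six edges, the fewest on the list. Minors of grafts without terminals have no terminals, and the three obstructions of this kind all have nine edges.

Since twisting preserves minimal imperfection, only $(N_1,\{s,t\})$ and $(N_2,\{s,t\})$ remain. Both have ten edges, and their minors have at most two terminals. A minor without terminals requires two contractions, so it has at most eight edges. To obtain a hexagon we must delete an edge of the join $\{sw,tw\}$, say $sw$. Then $su$ is a bridge and must be contracted. Now $\{uv,vt\}$ is a join, so one of its edges must also be deleted. In either case, repeatedly removing vertices of degree one leaves five vertices, so no hexagon arises.

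By [CFP15], $P(G,\emptyset)$ is integral when $G$ has no prism or pyramid minor. This applies to $\Theta$. An extreme point of $P(\Theta,\emptyset)$ with a zero coordinate is a tour, by minimal imperfection. Any other extreme point dominates the feasible all-ones vector, and so equals it. Consider the nine tours that omit one edge, double the rest of its leg, and use the other legs once. Their average is $10/9$ on every edge. Hence $\rho(\Theta,\emptyset)\le10/9$, and Lemma 4.1 gives equality. $\square$

For $T=\{s\}\triangle\{t\}$, minors of grafts correspond to the labeled minors of [LN08], in which a contracted vertex inherits the labels $s$ and $t$. The number of terminals never increases in a minor, so Theorem 2.5 gives the following.

**Corollary 6.2** *Let $s$ and $t$ be vertices of a connected graph $G$. Then $G$ is $s$-$t$ walk-perfect if and only if it has none of the following labeled minors: $C_6$ with $s$ and $t$ opposite; $N_1$; $N_2$; the prism, the pyramid or $\Theta$ with $s=t$ at any vertex.*

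Each of these six graphs has a cycle of length at least six. Conversely, on any such cycle we can choose $s$ and $t$ so that (B) applies. This recovers Theorem 2.2.

For example, the prism is $s$-$t$ walk-perfect when $s$ and $t$ are distinct vertices of one triangle. It has six vertices, so the only possible forbidden minor is a Hamiltonian cycle with $s$ and $t$ opposite. But the vertices of a triangle are consecutive on every Hamiltonian cycle of the prism. The sufficient condition of [LN08, Lemma 5.2] asks that $G$ with an added $s$-$t$ path of length three be TSP-perfect, and it fails here.

**Corollary 6.3** *Let $G$ be a connected graph. Then $(G,T)$ is tour-perfect for every $T$ of even size if and only if $G$ has no $C_6$ minor and no $K_{2,3}$ minor.*

**Proof.** The graph of every obstruction has one of these two minors. Conversely, suppose that $G$ has one of them. Choose one terminal in the branch set of each vertex that is to be a terminal of the minor. This gives a graft on $G$ with a hexagon or odd $K_{2,3}$ minor. $\square$

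**Corollary 6.4** *Tour-perfect grafts can be recognized in linear time.*

**Proof.** Let $\Theta_5$ consist of two vertices joined by three internally disjoint paths of length five. Every graft on $\Theta_5$ has an obstruction as a minor. Indeed, either Theorem 3.1 applies, or contracting a join with at most two edges leaves a subdivision of $\Theta$ without terminals.

So the graph of a tour-perfect graft has no $\Theta_5$ minor. Graphs excluding a fixed planar minor have bounded treewidth [RS86]. In linear time we can find a tree decomposition within this bound, or conclude that none exists and reject [Bod96].

A fixed obstruction is a minor of $(G,T)$ if and only if $V$ can be partitioned into connected sets with the prescribed adjacencies and the prescribed parities of terminals. This is expressible in counting monadic second-order logic, so it can be tested in linear time on graphs of bounded treewidth [Cou90]. $\square$
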